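\documentclass[9pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pb}{p_{\mathrm{b}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Binary Laplacian Control of Arbitrary Graphs: At Most One Extra Controller, and None from Multiplicity Seven On}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a connected threshold graph, the least number of binary controllers that make the Laplacian dynamics controllable is known to equal the largest multiplicity $m$ of a Laplacian eigenvalue. We study this number for arbitrary graphs, which may be weighted, signed or directed, with multiplicity understood as geometric multiplicity. We prove that it is exactly $m$ whenever $m\ge 7$, and that it is at most $m+1$ for every $m$. The extra controller is sometimes necessary when $m=1$. It can always be saved by allowing a single controller to use the gains $-1$, $0$ and $1$. Whether it is ever necessary for $2\le m\le 6$ remains open. The proofs combine a recent theorem of Wu and Yang on linear forms with a matroid packing argument that plans three controllers together.
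\end{abstract}

\section{Introduction}

In a multi-agent network running a consensus protocol, each agent moves toward its neighbors, and the joint state evolves under the Laplacian matrix of the interaction graph~\cite{mes10}. To steer the network, one injects external signals at some of the agents. Symmetries and partitions of the graph give obstructions to controllability and bounds on the controllable subspace~\cite{rah09,zha14}. A designer also needs to know how many independent signals are required, and the answer depends on how they may be wired. If each signal can enter each vertex with an arbitrary real gain, the minimum is the largest geometric multiplicity $m$ of an eigenvalue; see~\cite{yuan13,zz18}. If each signal enters only one vertex, finding the minimum is NP-hard for general linear systems~\cite{ols14}. Between these models lies the \emph{binary}, or broadcast, model, in which a controller selects a set of vertices and sends all of them the same signal. It needs no tuning of gains. On the other hand, it offers only finitely many control matrices of each size, so the genericity argument used for real gains is not available. Indeed, Aguilar and Gharesifard~\cite{agu15} found graphs on eight vertices that have distinct Laplacian eigenvalues and cannot be controlled by any single binary controller. More on this phenomenon can be found in~\cite{agu20} and in the survey~\cite{bal26}.

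Exact results have been obtained for families with explicit eigenvectors, such as paths, cycles and grids~\cite{par12,not13}. The threshold graphs controllable by one binary controller were identified in~\cite{agu15b}. Hsu~\cite{hsu17} then gave a controllability criterion for all connected threshold graphs and deduced that $m$ binary controllers suffice for each of them. Mousavi, Haeri and Mesbahi treated the larger class of cographs. They determined the least number of controlled vertices~\cite{mou18b} and constructed a control matrix with $m$ columns~\cite{mou18a}, but that matrix is not binary in general. For an arbitrary graph with $r$ distinct eigenvalues, a random binary matrix and a union bound give $m+\lceil\log_2 r\rceil$ controllers. We know of no earlier bound for all graphs in which the excess over $m$ is a constant.

This paper makes two contributions. The first is that the excess is at most one for every graph, and that it disappears if one controller may also use the gain $-1$. This follows quickly from the weighted permanent theorem of Wu and Yang~\cite{wy26}, once each eigenspace has been given its own set of vertices. The second and main contribution is that the excess is zero whenever $m\ge7$. In this range, the formula of~\cite{hsu17} therefore holds with no assumption on the graph. Here one has to make many $m\times m$ determinants nonzero at once, whereas the theorem of Wu and Yang concerns linear forms. We bridge the gap by dividing the vertices into layers and packing bases of matroids in each layer. For smaller $m$, we prove the formula for a class of graphs that contains all connected threshold graphs. For general graphs with $2\le m\le6$, we determine the minimum only to within one. Our results assert existence, and we do not claim an efficient algorithm.

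\section{Preliminaries}

Write $\mathbb{I}_k:=\{1,\dots,k\}$, and let $\mathbf{1}$ and $\bi{e}_j$ be the all-ones vector and the $j$th unit vector. A graph on $\mathbb{I}_k$ is given by real weights $w_{ij}$, $i\ne j$, which need not be symmetric or nonnegative. It is \emph{simple} if $w_{ij}=w_{ji}\in\{0,1\}$. Its Laplacian matrix $\cL$ has off-diagonal entries $-w_{ij}$ and zero row sums. With $p$ controllers, the dynamics is
\begin{equation}\label{eq:sys}
\dot{\bi{x}}=-\cL\bi{x}+B\bi{u}(t),\qquad B\in\mathbb{R}^{k\times p},
\end{equation}
and is denoted by $(\cL,B)$. A vector or matrix is \emph{binary} if its entries lie in $\{0,1\}$. Let $\pb(\cL)$ be the least $p$ for which some binary $B$ makes~\eqref{eq:sys} controllable.

An \emph{eigenspace} of $\cL$ always means a complex left eigenspace $\{\bi{v}\in\mathbb{C}^k:\bi{v}^T\cL=\lambda\bi{v}^T\}$. The eigenspaces are linearly independent, that is, their sum is direct. Their largest dimension is denoted by $m$.

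Let $V$ be a finite set. The support $\supp\bi{v}$ of $\bi{v}\in\mathbb{C}^V$ is the set of its nonzero coordinates. The support of a subspace $H$ is the union of the supports of its vectors. Since $H$ is not a finite union of proper subspaces, some vector of $H$ has support $\supp H$. For $Y\subseteq V$, put
\[
H[Y]:=\{\bi{v}\in H:\supp\bi{v}\subseteq Y\}.
\]
A column $\bi{b}$ \emph{detects} a vector $\bi{v}$ if $\bi{v}^T\bi{b}\ne0$. A matrix \emph{detects} a subspace $H$ if every nonzero vector of $H$ is detected by one of its columns. In these terms, the Popov--Belevitch--Hautus test reads as follows.

\begin{thm}[\cite{chen99}]\label{thm:pbh}
The pair $(\cL,B)$ is controllable if and only if $B$ detects every eigenspace of $\cL$.
\end{thm}

In particular, any control matrix needs at least $m$ columns. Our binary columns will come from the following result.

\begin{thm}[Wu and Yang~\cite{wy26}]\label{thm:wy}
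Let $\bi{v}_1,\dots,\bi{v}_t\in\mathbb{C}^V$ and $\theta_1,\dots,\theta_t\in\mathbb{C}$. Suppose that, for every $s\in\mathbb{I}_t$, the supports of any $s$ of the vectors together contain at least $2s-1$ elements. Then some binary $\bi{b}$ satisfies $\bi{v}_a^T\bi{b}\ne\theta_a$ for all $a\in\mathbb{I}_t$.
\end{thm}

This is Proposition~1.4 of~\cite{wy26} with all exponents and degree bounds equal to one. It follows from their Theorem~1.2 and the Combinatorial Nullstellensatz~\cite{alon99}. They also report an independent proof of the underlying theorem by Davis. We use Theorem~\ref{thm:wy} only when the supports contain pairwise disjoint two-element sets, one for each vector.

We also need the matroid union theorem of Edmonds and Nash-Williams.

\begin{thm}[{see \cite[Ch.~42]{sch03}}]\label{thm:union}
Let $N_1,\dots,N_t$ be matroids on $X$ with rank functions $f_1,\dots,f_t$.
\begin{enumerate}
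\item The sets $I_1\cup\dots\cup I_t$, with $I_a$ independent in $N_a$, are the independent sets of a matroid, called the \emph{union}. In it, $W\subseteq X$ has rank
\[
\min_{U\subseteq W}\Big(|W\setminus U|+\sum_a f_a(U)\Big).
\]
\item Let $\kappa$ be a positive integer. If
\[
\sum_a\big(f_a(X)-f_a(W)\big)\le\kappa|X\setminus W|\quad\text{for all }W\subseteq X,
\]
then one can choose a basis of each $N_a$ so that every element of $X$ lies in at most $\kappa$ of the chosen bases.
\end{enumerate}
\end{thm}

The second item is obtained from the first by replacing each element with $\kappa$ parallel copies.

\section{Main Results}

\subsection{Private Vertices of the Eigenspaces}

The only property of the eigenspaces that we need is their linear independence. We first convert it into a statement about supports.

An \emph{$m$-system} consists of subspaces $E_1,\dots,E_r$ of $\mathbb{C}^V$ and pairwise disjoint $m$-element sets $S_1,\dots,S_r\subseteq V$ such that each restriction map $E_i\to\mathbb{C}^{S_i}$ is bijective. We call $S_i$ the \emph{private set} of $E_i$. Vectors of the other spaces may be nonzero on $S_i$.

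\begin{lem}\label{lem:system}
Let $m\ge1$, and let $E_1,\dots,E_r$ be linearly independent subspaces of $\mathbb{C}^k$, each of dimension at most $m$. There is an $m$-system on a set $V\supseteq\mathbb{I}_k$ whose $i$th space contains the zero-padded copy of $E_i$.
\end{lem}
\begin{IEEEproof}
For each $i$, introduce $m-\dim E_i$ new coordinates and adjoin their unit vectors to $E_i$. The enlarged spaces are independent and have dimension $m$. Write their bases as the rows of one matrix. This matrix has rank $rm$, so some $rm$ columns form a nonsingular submatrix. Apply the Laplace expansion to its determinant along the $r$ groups of rows. Each term is, up to sign, a product of $r$ minors of order $m$ on disjoint sets of columns. A nonzero term gives $S_1,\dots,S_r$.
\end{IEEEproof}

If a matrix detects all spaces of this $m$-system, then deleting its added rows leaves a matrix that detects the original spaces. It is therefore enough to treat $m$-systems.

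In an $m$-system, the \emph{weight} of $\bi{v}\in E_i$ is $|S_i\cap\supp\bi{v}|$. Every nonzero vector has positive weight. After columns $\bi{b}_1,\dots,\bi{b}_c$ have been chosen, the \emph{residual spaces} are
\[
F_i:=\{\bi{v}\in E_i:\bi{v}^T\bi{b}_1=\dots=\bi{v}^T\bi{b}_c=0\}.
\]
The goal is to reduce all of them to zero.

\begin{lem}\label{lem:step}
If every $F_i$ contains a vector of weight at least two, then one more binary column can lower the dimension of every $F_i$ by one. The hypothesis holds if all $F_i$ have dimension at least two.
\end{lem}
\begin{IEEEproof}
Choose such a vector in each $F_i$. The private sets are disjoint, so Theorem~\ref{thm:wy} gives a column detecting all the chosen vectors. For the second assertion, a vector with support $\supp F_i$ has weight at least $\dim F_i$, because restriction to $S_i$ is injective.
\end{IEEEproof}

\begin{thm}\label{thm:plus}
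Let $m\ge1$, and let $E_1,\dots,E_r$ be linearly independent subspaces of $\mathbb{C}^k$, each of dimension at most $m$. Some binary matrix with $m+1$ columns detects them all. So does some matrix with $m-1$ binary columns and one column in $\{-1,0,1\}^k$.
\end{thm}
\begin{IEEEproof}
Pass to an $m$-system and apply Lemma~\ref{lem:step} $m-1$ times. Each $F_i$ is then spanned by one vector $\bi{v}_i$, which is nonzero at some element of $S_i$. On two copies of $V$, the vector $(\bi{v}_i,-\bi{v}_i)$ is nonzero at both copies of that element. By Theorem~\ref{thm:wy}, there are binary $\bi{b},\bi{b}'$ with $\bi{v}_i^T(\bi{b}-\bi{b}')\ne0$ for all $i$. Append either the two columns $\bi{b},\bi{b}'$ or the single column $\bi{b}-\bi{b}'$.
\end{IEEEproof}

\begin{rem}
The last step is the doubling of columns that appears in the permanent conjecture of Kahn and Tarsi, which is settled in characteristic zero in~\cite{wy26}. It costs a controller, and it is needed only because some $\bi{v}_i$ may have weight one. To save that controller, we must detect all vectors of weight one at an earlier stage, while every column still lowers every residual dimension.
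\end{rem}

\subsection{Choosing Three Controllers Together}

We first extend Theorem~\ref{thm:wy} to certain families that violate its hypothesis. For $R\subseteq X\subseteq V$, say that $R$ \emph{serves $\bi{v}$ in $X$} if
\[
|R\cap\supp\bi{v}|\ge\min\{2,\,|X\cap\supp\bi{v}|\}.
\]
Given an ordered partition $V=X_1\cup\dots\cup X_n$, the \emph{layer} of a nonzero vector is the first part that meets its support.

\begin{lem}\label{lem:layered}
Fix an ordered partition of $V$. Let $\bi{v}_1,\dots,\bi{v}_t$ be nonzero vectors, and let $R_1,\dots,R_t$ be pairwise disjoint sets such that each $R_a$ serves $\bi{v}_a$ in the layer of $\bi{v}_a$. Then one binary column detects all the $\bi{v}_a$.
\end{lem}
\begin{IEEEproof}
Fix the entries of $\bi{b}$ on $X_n,X_{n-1},\dots,X_1$, in this order. On reaching $X_s$, consider the vectors whose layer is $X_s$. They vanish on $X_1,\dots,X_{s-1}$, so later choices will not affect them.

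If such a vector $\bi{v}_a$ has just one nonzero coordinate $j$ in $X_s$, then $j\in R_a$. Choose $b_j$ so that $\bi{v}_a^T\bi{b}\ne0$. These coordinates $j$ are distinct, and none of them belongs to the set $R_{a'}$ of another vector. Hence each remaining vector with layer $X_s$ has two nonzero coordinates in its own set that are still unassigned. Apply Theorem~\ref{thm:wy} to the unassigned part of $X_s$, with the contributions of the assigned entries absorbed into the constants $\theta_a$.
\end{IEEEproof}

The next lemma produces one layer, together with serving sets for three columns. Splitting off a set of variables that can satisfy all constraints touching it is a familiar device for Hall-type problems; compare~\cite{al86}. Here the layer must be chosen before the constraints on the second and third columns are known.

\begin{lem}\label{lem:layer}
Let $Y$ be a nonempty finite set, and let $H_1,\dots,H_r$ be subspaces of $\mathbb{C}^Y$ with dimensions $d_i\le3$ such that
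\begin{equation}\label{eq:budget}
\sum_{i:\,d_i>0}(3d_i-2)\le|Y|.
\end{equation}
There are a nonempty set $X\subseteq Y$ and sets $R_i^c\subseteq X$, for $i\in\mathbb{I}_r$ and $c\in\mathbb{I}_3$, with the following properties.
\begin{enumerate}
\item For each $c$, the sets $R_1^c,\dots,R_r^c$ are pairwise disjoint.
\item If $d_i=3$, then $R_i^1$ serves in $X$ every vector of $H_i$ whose support is $\supp H_i$.
\item If $d_i\ge2$, then each of $R_i^2$ and $R_i^3$ serves in $X$ every vector of $H_i$.
\item If $d_i=1$, then for some $c$ the set $R_i^c$ serves in $X$ every vector of $H_i$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{thm}\label{thm:three}
Let $G_1,\dots,G_r$ be three-dimensional subspaces of $\mathbb{C}^V$, and let $S_1,\dots,S_r\subseteq V$ be pairwise disjoint. Suppose that every nonzero subspace $H\subseteq G_i$ satisfies
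\begin{equation}\label{eq:147}
|S_i\cap\supp H|\ge3\dim H-2.
\end{equation}
Then some binary matrix with three columns detects every $G_i$.
\end{thm}
\begin{IEEEproof}
Put $Y_1:=V$. While $Y_s$ is nonempty, apply Lemma~\ref{lem:layer} to $Y_s$ and the spaces $H_i=G_i[Y_s]$. Condition~\eqref{eq:budget} follows from~\eqref{eq:147}, because the sets $S_i\cap\supp H_i$ are disjoint subsets of $Y_s$. Call the resulting sets $X_s$ and $R^c_{i,s}$, and put $Y_{s+1}:=Y_s\setminus X_s$. This gives an ordered partition $X_1,\dots,X_n$ of $V$. For fixed $c$, the sets $R^c_{i,s}$ are pairwise disjoint as $(i,s)$ varies.

A nonzero $\bi{v}\in G_i$ with layer $X_s$ belongs to $G_i[Y_s]$. Call $\dim G_i[Y_s]$ the \emph{level} of $\bi{v}$. Lemma~\ref{lem:layer} gives the following facts, in each of which $X_s$ is the layer of the vector concerned.
\begin{itemize}
\item Choose $\bi{g}_i\in G_i$ with support $\supp G_i$. It has level three and is served by $R^1_{i,s}$.
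\item Every vector of $G_i$ of level at least two is served by $R^2_{i,s}$ and by $R^3_{i,s}$.
\item The spaces $G_i[Y_s]$ are nested, so the vectors of level one in $G_i$, if there are any, are multiples of a single vector $\bi{z}_i$. It is served by $R^c_{i,s}$ for some $c$. Fix such a $c$ and call it the \emph{color} of $\bi{z}_i$.
\end{itemize}
Vectors of $G_i$ with different levels have different layers. The serving sets in each of the next three applications of Lemma~\ref{lem:layered} are therefore pairwise disjoint.

Choose $\bi{b}_1$ to detect all $\bi{g}_i$ and all $\bi{z}_i$ of color $1$. The vectors of $G_i$ not detected by $\bi{b}_1$ form a plane, which must contain a vector of level at least two. Choose $\bi{b}_2$ to detect one such vector for each $i$, together with all $\bi{z}_i$ of color $2$.

The vectors of $G_i$ detected by neither column now form a line, spanned by some $\bi{v}_i$. If $\bi{v}_i$ has level one, it is a multiple of $\bi{z}_i$, and the color of $\bi{z}_i$ must be $3$. Thus $\bi{v}_i$ is served by $R^3_{i,s}$ in its layer $X_s$, whatever its level. Choose $\bi{b}_3$ to detect all $\bi{v}_i$.
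\end{IEEEproof}

\subsection{The Minimum Number of Binary Controllers}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Let $\cL$ be the Laplacian matrix of any graph, or more generally any real square matrix. Let $m$ be the largest geometric multiplicity of its eigenvalues. Then
\begin{enumerate}
\item $m\le\pb(\cL)\le m+1$;
\item $(\cL,B)$ is controllable for some $B$ with exactly $m$ columns, of which $m-1$ are binary and one has entries in $\{-1,0,1\}$;
\item $\pb(\cL)=m$ if $m\ge7$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The first two items follow from Theorems~\ref{thm:pbh} and~\ref{thm:plus}. For the third, let $m\ge7$. By Lemma~\ref{lem:system}, it suffices to detect all spaces of an $m$-system with $m$ binary columns.

For $j\in S_i$, let $\bi{q}_j$ be the vector of $E_i$ whose restriction to $S_i$ is $\bi{e}_j$. Call $j$ \emph{idle} if $\bi{q}_j$ lies in the current residual space $F_i$. The vectors of weight one in $F_i$ are exactly the nonzero multiples of the $\bi{q}_j$ with $j$ idle. An index that has ceased to be idle never becomes idle again.

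Put $h:=\lceil\log_2m\rceil$. Then
\begin{equation}\label{eq:h}
h\ge3\quad\text{and}\quad m\ge2h+1.
\end{equation}
For $h=3$ the second inequality is the assumption $m\ge7$. For $h\ge4$ it follows from $m>2^{h-1}\ge2h$.

\emph{Step 1: leaving at most one idle index in each private set.} We choose $h$ columns so that, after $c$ of them, the following hold for every $i$:
\begin{enumerate}
\item[(a)] $\dim F_i=m-c$;
\item[(b)] $S_i$ has at most $\lceil m/2^c\rceil$ idle indices;
\item[(c)] $S_i\subseteq\supp F_i$.
\end{enumerate}
These are true for $c=0$. Assume them for some $c<h$, and let $\zeta$ be the number of idle indices in $S_i$.

Form $\lfloor\zeta/2\rfloor$ disjoint pairs of idle indices, and select the vector $\bi{q}_j+\bi{q}_{j'}$ for each pair $\{j,j'\}$. From the other indices of $S_i$, form $\lfloor(m-\zeta)/(c+1)\rfloor$ disjoint groups of size $c+1$. Since $F_i$ has codimension $c$ in $E_i$, we can select for each group a nonzero vector of $F_i$ that vanishes on the rest of $S_i$. Its weight is at least two, because the group has no idle index.

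At least two vectors have been selected in $F_i$. If $\zeta\ge4$, there are two pairs. If $\zeta\in\{2,3\}$, there is a pair and also a group, since $m-3\ge h$. If $\zeta\le1$, there are two groups, since $m-1\ge2h$.

The vectors selected in $F_i$ have weight at least two and disjoint supports within $S_i$. By Theorem~\ref{thm:wy}, one binary column detects all selected vectors, for all $i$. This gives (a) for $c+1$. At least one index of each pair ceases to be idle, which gives (b). Suppose that the new residual space vanished at some $j\in S_i$. By (a) and the previous instance of (c), it would equal the hyperplane $\{\bi{v}\in F_i:v_j=0\}$ of the old space. But at least one selected vector lies in this hyperplane, and it has been detected. This contradiction proves (c).

After $h$ columns, each $S_i$ has at most one idle index, and $\dim F_i=m-h\ge4$ by~\eqref{eq:h}.

\emph{Step 2: removing the last idle indices.} Fix $i$. Let $\bi{z}:=\bi{q}_j$ if $S_i$ has an idle index $j$, and otherwise let $\bi{z}$ be any nonzero vector of $F_i$. For each three-element set $Q\subseteq S_i$, let $F_i(Q)$ consist of the vectors of $F_i$ that vanish on $S_i\setminus Q$. Its dimension is at most two, since otherwise all three indices of $Q$ would be idle. Whenever its dimension is two, pick $\bi{y}_Q\in F_i(Q)$ that is not a multiple of $\bi{z}$.

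Choose $\bi{g},\bi{g}'\in F_i$ such that $S_i\subseteq\supp\bi{g}$, the vectors $\bi{z},\bi{g},\bi{g}'$ are independent, and the vectors $\bi{z},\bi{y}_Q,\bi{g},\bi{g}'$ are independent for every $\bi{y}_Q$. Such a choice exists: by (c) and $\dim F_i\ge4$, each of these finitely many conditions defines a nonempty Zariski open subset of $F_i\times F_i$. Put
\[
G_i:=\operatorname{span}\{\bi{z},\bi{g},\bi{g}'\}.
\]

We check~\eqref{eq:147}. It holds for lines because nonzero vectors have positive weight. A plane in $G_i$ whose support met $S_i$ in at most three elements would equal some $F_i(Q)$. It would then contain $\bi{y}_Q$, which is not in $G_i$. Finally, $|S_i\cap\supp G_i|=m\ge7$.

Theorem~\ref{thm:three} now supplies three binary columns that detect every $G_i$. They define a map $F_i\to\mathbb{C}^3$ that is injective on $G_i$, and hence surjective. Thus every residual dimension drops by exactly three. Since $\bi{z}\in G_i$, no idle index remains.

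\emph{Step 3: finishing.} We have used $h+3$ columns, and every residual space has dimension $m-h-3$. From now on, every nonzero residual vector has weight at least two. Lemma~\ref{lem:step} can therefore be applied $m-h-3$ more times. After $m$ columns in total, all residual spaces are zero.
\end{IEEEproof}

\begin{rem}
Proposition~1.4 of~\cite{wy26} allows each coordinate in Theorem~\ref{thm:wy} to range over its own two-element set. The proofs above use no other property of the values $0$ and $1$. Items 1) and 3) therefore remain true if each entry of $B$ must be taken from its own prescribed pair of distinct real gains.
\end{rem}

The next corollary has no restriction $m\ge7$. When the starting graph is a single vertex, it is the formula of~\cite{hsu17} for connected threshold graphs.

\begin{cor}\label{cor:seed}
Let $\Gamma_0$ be a simple graph, and let $m_0$ be the largest eigenvalue multiplicity of its Laplacian restricted to $\mathbf{1}^\perp$, with $m_0=0$ for a single vertex. Let $\Gamma$ be a connected graph on at least two vertices, obtained from $\Gamma_0$ by successively adding isolated or dominating vertices. If the Laplacian $\cL$ of $\Gamma$ has largest multiplicity $m>m_0$, then $\pb(\cL)=m$.
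\end{cor}
\begin{IEEEproof}
We maintain a binary matrix $B$ with $m$ columns that detects the eigenspaces of the current Laplacian restricted to $\mathbf{1}^\perp$. For $\Gamma_0$, there is nothing to detect if $m_0=0$. Otherwise use Theorem~\ref{thm:plus} and add zero columns.

Suppose a vertex is added to a graph on $t$ vertices. The old eigenvectors in $\mathbf{1}^\perp$, padded with a zero, remain eigenvectors, and their eigenvalues are all shifted by the same amount. There is one additional eigenvector, $\bi{w}=[\,1\,\cdots\,1\;\,{-t}\,]^T$~\cite{mer98}. Hence just one eigenspace $E$, possibly zero, grows, and it becomes $E\oplus\operatorname{span}\{\bi{w}\}$. Dimensions never decrease during the construction, so $\dim E<m$. The image of $E$ under $\bi{v}\mapsto\bi{v}^TB$ is thus a proper subspace of $\mathbb{C}^m$, and it does not depend on the new row of $B$. As that row ranges over $\{0,1\}^m$, the points $\bi{w}^TB$ affinely span $\mathbb{C}^m$. Some choice puts $\bi{w}^TB$ outside the image of $E$, as required.

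Since $\Gamma$ is connected, its only other eigenspace is spanned by $\mathbf{1}$. It is detected because the final $B$ is nonnegative and nonzero.
\end{IEEEproof}

\begin{exmp}
A connected simple graph with $k$ vertices and $s\ge1$ distinct nonzero Laplacian eigenvalues has $m\ge(k-1)/s$. Hence $\pb(\cL)=m$ whenever $k\ge6s+2$. This covers every connected strongly regular graph on at least $14$ vertices. For the hypercube of dimension $d\ge5$, Theorem~\ref{thm:main} gives $\pb(\cL)=\binom{d}{\lfloor d/2\rfloor}$. For cographs with $m\ge7$, it shows that the control matrix of~\cite{mou18a} can be replaced by a binary one of the same size.
\end{exmp}

\begin{exmp}
The upper bound $m+1$ is attained. Consider the weighted graph with
\[
\cL=\left[\begin{array}{rrrr}
4&-2&-1&-1\\
-2&4&-1&-1\\
-1&-1&2&0\\
-1&-1&0&2
\end{array}\right].
\]
Its eigenvalues are $0,6,2,4$, with eigenvectors
\[
\mathbf{1},\quad\bi{e}_1-\bi{e}_2,\quad\bi{e}_3-\bi{e}_4,\quad\bi{e}_1+\bi{e}_2-\bi{e}_3-\bi{e}_4,
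\]
so $m=1$. A binary column that detects the second and third vectors has $b_1+b_2=b_3+b_4=1$, and then it misses the fourth. Obstructions of this kind are known from~\cite{lr05,agu15}. The binary matrix $[\,\bi{e}_1\;\bi{e}_3\,]$ controls the graph, and so does the single column $[\,1\;{-1}\;1\;0\,]^T$. The bound is also attained by simple graphs: by Theorem~\ref{thm:main}, the eight-vertex graphs of~\cite{agu15} mentioned in the Introduction have $m=1$ and $\pb(\cL)=2$.
\end{exmp}

\section{Conclusion}

Restricting the control matrix to binary entries costs at most one controller on any graph, and costs nothing when some eigenvalue has geometric multiplicity at least seven. This extends the formula known for threshold graphs to all graphs in that range, including weighted, signed and directed ones. The extra controller can be necessary when $m=1$. We do not know whether it is ever necessary when $2\le m\le6$; the number seven comes from the count in Lemma~\ref{lem:layer} and may not be optimal. It would also be useful to find the control matrices efficiently, since Theorem~\ref{thm:wy} provides only their existence.

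\appendix[Proof of Lemma~\ref{lem:layer}]

\emph{The matroids.} Let $M_i$ be the matroid on $Y$ in which a set $I$ is independent if the coordinate functionals $\bi{v}\mapsto v_j$, $j\in I$, are linearly independent on $H_i$. Let $N_i$ be the union of two copies of $M_i$, and let $f_i$ be its rank function. Then $f_i\le2d_i$.

For any $X\subseteq Y$, every basis $T$ of the restriction $N_i|X$ serves every $\bi{v}\in H_i$ in $X$. To see this, write $T$ as a disjoint union of sets $I_1,I_2$ that are independent in $M_i$. If $T$ did not serve $\bi{v}$, it would contain at most one element of $\supp\bi{v}$, and it would miss some $j\in X\cap\supp\bi{v}$. Then $\bi{v}$ vanishes on one of the two sets, say $I_1$, but not at $j$. So $I_1\cup\{j\}$ is independent in $M_i$, and $T\cup\{j\}$ is independent in $N_i$. This contradicts the maximality of $T$.

Let $N_i'$ be the truncation of $N_i$ with rank function $f_i':=\min\{f_i,2\}$. Its independent sets are the subsets of $\supp H_i$ with at most two elements. Hence every basis of $N_i'|X$ serves in $X$ each vector with support $\supp H_i$.

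\emph{The layer.} Define the set functions
\[
\alpha:=\sum_{d_i=1}f_i,\qquad\beta:=\sum_{d_i\ge2}f_i,\qquad\gamma:=\sum_{d_i=3}f_i',
\]
and $\varphi:=\alpha+2\beta+\gamma$. The functions $\alpha$, $\beta$, $\gamma$ and $\beta-\gamma$ are nondecreasing. A space of dimension $1$, $2$ or $3$ contributes at most $2$, $8$ or $14$, respectively, to $\varphi(Y)$. Thus~\eqref{eq:budget} gives $\varphi(Y)\le2|Y|$.

Let $X$ be an inclusion-minimal nonempty subset of $Y$ with $\varphi(X)\le2|X|$. Every proper subset $W$ of $X$, including the empty set, has $\varphi(W)\ge2|W|$. Therefore
\begin{equation}\label{eq:phi}
\varphi(X)-\varphi(W)\le2|X\setminus W|\quad\text{for all }W\subseteq X.
\end{equation}
By monotonicity, this implies
\begin{equation}\label{eq:beta}
\gamma(X)-\gamma(W)\le\beta(X)-\beta(W)\le|X\setminus W|.
\end{equation}

\emph{Packing bases.} Let $\mathcal{N}$ be the union of the matroids $N_i|X$ with $d_i\ge2$, and let $\mathcal{N}'$ be the union of the matroids $N_i'|X$ with $d_i=3$. An empty union has rank zero. Denote their rank functions by $\rho$ and $\rho'$. By~\eqref{eq:beta} and the first item of Theorem~\ref{thm:union},
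\[
\rho(X)=\beta(X),\qquad\rho'(X)=\gamma(X).
\]
Consequently, every basis of $\mathcal{N}$ or $\mathcal{N}'$ is a disjoint union of bases of its constituent matroids.

Fix $W\subseteq X$. Choose $U,U'\subseteq W$ attaining the minima in the rank formula, so that
\[
\rho(W)=|W\setminus U|+\beta(U),\qquad\rho'(W)=|W\setminus U'|+\gamma(U').
\]
Since $\beta-\gamma$ is nondecreasing and $U$ is a minimizer,
\[
\gamma(U)-\gamma(U\cap U')\le\beta(U)-\beta(U\cap U')\le|U\setminus U'|.
\]
It follows that
\[
\rho'(W)\ge|U\setminus U'|+\gamma(U\cap U')\ge\gamma(U).
\]
Together with $\alpha(W)\ge\alpha(U)$ and~\eqref{eq:phi}, this yields
\begin{align*}
&\big(\alpha(X)-\alpha(W)\big)+2\big(\rho(X)-\rho(W)\big)+\big(\rho'(X)-\rho'(W)\big)\\
&\qquad\le\varphi(X)-\varphi(U)-2|W\setminus U|\\
&\qquad\le2|X\setminus U|-2|W\setminus U|=2|X\setminus W|.
\end{align*}
Apply the second item of Theorem~\ref{thm:union}, with $\kappa=2$, to $\mathcal{N}'$, two copies of $\mathcal{N}$, and the matroids $N_i|X$ with $d_i=1$. We obtain a basis $T^1$ of $\mathcal{N}'$, bases $T^2,T^3$ of $\mathcal{N}$, and a basis $P_i$ of $N_i|X$ for each $i$ with $d_i=1$. Every element of $X$ lies in at most two members of this list.

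\emph{Coloring.} Give $T^c$ the color $c$. Each $P_i$ has at most two elements, so it meets at most two other members of the list. We can therefore color the sets $P_i$ one at a time from $\mathbb{I}_3$, giving each a color not yet used on a member that it meets. Members with the same color are then disjoint.

Split $T^1$ into disjoint bases $R_i^1$ of the matroids $N_i'|X$ with $d_i=3$. For $c=2,3$, split $T^c$ into disjoint bases $R_i^c$ of the matroids $N_i|X$ with $d_i\ge2$. If $d_i=1$, put $R_i^c:=P_i$, where $c$ is the color of $P_i$. Let all remaining $R_i^c$ be empty. Property 1) follows from the coloring. Properties 2)--4) follow from the serving properties established at the start of the proof.\hfill$\blacksquare$

\end{document}
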